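# On Controllability and Near-controllability of a Class of Discrete-time Bilinear Systems with Orthogonal Drift: A Unipotent Subgroup Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $x(k+1)=(A+\sum_i u_i(k)B_i)x(k)$ with unconstrained real inputs, in any dimension and with any number of inputs. We assume that $A$ is similar to an orthogonal matrix, and that some linear combination of the matrices $A^{-1}B_i$ has two eigenvalues with different real parts. Under these two assumptions, the system is controllable if and only if a Lie algebra rank condition holds. Unless every such combination satisfies a quadratic equation, the condition reduces to irreducibility and a greatest common divisor test. If moreover $A=I$ and the dimension is not a power of two, the system is controllable exactly when the $B_i$ have no common invariant subspace. A near-controllability criterion follows for a class of reducible noncommuting systems. An example shows that the eigenvalue assumption cannot be removed.

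## I. Introduction

Continuous-time bilinear systems have a well developed controllability theory. For instance, $\dot x=\sum u_iB_ix$ is controllable on $\mathbb R^n_*:=\mathbb R^n\setminus\{0\}$, $n\ge2$, exactly when the Lie algebra generated by the $B_i$ has full rank at every nonzero state [1,2]. This rests on the fact that every motion can be undone, which is no longer true for the discrete-time system

$$x(k+1)=\Big(A+\sum_{i=1}^m u_i(k)B_i\Big)x(k),\qquad x(k)\in\mathbb R^n,\quad u_i(k)\in\mathbb R. \tag{1}$$

*We call (1) controllable on a set if each state of the set can be steered to each state of the set in finitely many steps, and controllable if this holds for $\mathbb R^n_*$. We call it nearly controllable if there are null sets $\mathcal E,\mathcal F$ such that each $\xi\notin\mathcal E$ can be steered to each $\eta\notin\mathcal F$.*

In discrete time, Lie algebras characterize accessibility [3], but controllability criteria are known only for special classes. For $m=1$, Tarn, Elliott and Goka [4] proved controllability when a power of $A$ is orthogonal and, for some $l$,

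$$\operatorname{rank}\,[\,A^{l-1}B_1\xi\ \ A^{l-2}B_1A\xi\ \cdots\ B_1A^{l-1}\xi\,]=n\quad\text{for all }\xi\ne0. \tag{2}$$

This condition is only sufficient, as is the later one in [5]. Necessary and sufficient conditions are known for one input matrix of rank one [6,7], for $m=1$ with $AB_1=B_1A$ [8], and for multi-input systems in dimension two [9]. Higher dimensions are left open in [9]. Elliott [10] observed that Euler discretization can make an uncontrollable planar system controllable.

Near-controllability was introduced in [11] and has since been developed in continuous time as well [12]. Our starting point is Tie's study [13] of the case $A=I$, $m=1$, where $B_1$ has real eigenvalues. That system is nearly controllable if and only if $B_1$ is nonsingular, cyclic, and has no Jordan block of size greater than two. It is then controllable on the set of cyclic vectors of $B_1$. The proof constructs a product of factors $I+uB_1$ equal to $I$, and [13] shows that no nontrivial such product exists when there is a longer Jordan block. General bilinear systems are proposed there as future work.

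We treat noncommuting matrices of any size, rank and Jordan structure. Let $S$ be the semigroup of nonsingular transition matrices of (1), and let $T$ be its closure in $GL_n(\mathbb R)$. Throughout, $A$ is nonsingular, and

$$\mathcal C=\operatorname{span}\{A^{-1}B_1,\dots,A^{-1}B_m\},\qquad \mathcal C_j=A^{-j}\mathcal CA^j\quad(j\in\mathbb Z).$$

We use two assumptions.

- **(H1)** $A^{-1}\in T$.
- **(H2)** Some $C\in\mathcal C$ has two eigenvalues with different real parts.

(H1) holds if $A$ is similar to an orthogonal matrix, since the powers of $A$ then accumulate at $I$. It therefore covers the drifts of [4] and [13]. For $n\ge3$, (H2) fails only on a null set of $B_1,\dots,B_m$, because its failure forces $\operatorname{tr}(C-\frac1n(\operatorname{tr}C)I)^3=0$ on $\mathcal C$.

Under (H1) and (H2), we prove that a rank condition is necessary and sufficient for controllability (Theorem 5). We then reduce it to tests on invariant subspaces (Theorems 8 and 9) and apply the method to near-controllability (Theorem 12). The method avoids exact returns to $I$. It shows instead that $T$ contains a whole coset of the unipotent group expanded by $e^{tC}$.

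## II. A Unipotent Subgroup Approach to Controllability

Let $\mathfrak h$ be the Lie algebra generated by the matrices

$$C^kC',\qquad C,C'\in\mathcal C_j,\quad j\in\mathbb Z,\quad k\ge0,$$

and put $\Omega=\{\xi:\mathfrak h\xi=\mathbb R^n\}$. The complement of $\Omega$ is algebraic, so $\Omega$ is either empty or open and of full measure.

The first two lemmas are versions of the usual maximal rank argument [3] and are proved in the Appendix. A *germ* in a semigroup $\Sigma\subset GL_n(\mathbb R)$ is a smooth map $f$ into $\Sigma$, defined near a point $v$ of a Euclidean space. Its *value* is $f(v)$, and we write $\tau(f)=f(v)^{-1}\operatorname{range}(df_v)$. Germs are multiplied using independent variables.

**Lemma 1.** *Consider a family of germs in $\Sigma$ that is closed under products and has every element of $\Sigma$ as a value. Let $f$ maximize $\dim\tau(f)$ in the family. Then $\tau(f)$ contains $\tau(g)$ for every $g$ in the family, is normalized by $\Sigma$, and is a Lie algebra.*

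**Lemma 2.** *Let $\Phi_l(\mathbf u)$ be the $l$-step transition matrix of (1).*

1. *For some $l$, we have $\tau(\Phi_l)=\mathfrak h$ at a dense set of input sequences $\mathbf u$.*
2. *If $\xi\notin\Omega$, the set reachable from $\xi$ is null.*
3. *If $T\zeta$ is dense in $\mathbb R^n$ for a dense set of $\zeta$, then $S\xi\supset\Omega$ for every $\xi\in\Omega$.*

The next lemma will let us change signs. Its case $\mu=0$ is essentially the example of [10].

**Lemma 3.** *Let $\operatorname{Re}\lambda\ne\operatorname{Re}\mu$. Let $F\subset\mathbb R\setminus\{0\}$ be a finite set containing the real zeros of $q(t)=(1+t\lambda)(1+t\mu)$. The multiplicative semigroup $\Gamma$ generated by*
$$\gamma(t)=\frac{1+t\lambda}{1+t\mu},\qquad t\in\mathbb R\setminus F,$$
*is $\mathbb R\setminus\{0\}$ if $\lambda,\mu$ are both real, and $\mathbb C\setminus\{0\}$ otherwise.*

*Proof.* In the real case $\gamma$ omits only finitely many real values, so every nonzero real number is a product of two values.

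Otherwise $q$ is not a real polynomial, because $\mu\ne\bar\lambda$. Choose $t_0\notin F$ with $q(t_0)\notin\mathbb R$. Since $\gamma'/\gamma=(\lambda-\mu)/q$, the map $(t,t')\mapsto\gamma(t)\gamma(t')$ has rank two at $(t_0,0)$. So $\Gamma$ has nonempty interior, and this interior is an ideal of $\Gamma$. The derivative of $\log|\gamma|$ at $0$ is nonzero, so $\Gamma$ has elements of every positive modulus. Its interior therefore meets the unit circle, contains a root of unity, and hence contains $1$. A neighborhood of $1$ generates $\mathbb C\setminus\{0\}$ as a semigroup. ∎

Fix $C\in\mathcal C$. Let $\rho_1>\dots>\rho_s$ be the real parts of its eigenvalues, and let $\mathbb R^n=V_1\oplus\dots\oplus V_s$ be the corresponding spectral decomposition. Split

$$\mathfrak h=\mathfrak u(C)\oplus\mathfrak q(C),$$

where the eigenvalues of $\operatorname{ad}C$ have positive real parts on $\mathfrak u(C)$ and nonpositive real parts on $\mathfrak q(C)$. The elements of $\mathfrak u(C)$ are strictly block upper triangular, and those of $\mathfrak q(C)$ are block lower triangular. Thus $U(C)=\exp\mathfrak u(C)$ is a closed unipotent group, and each subalgebra of $\mathfrak u(C)$ exponentiates to a closed subgroup.

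Let $\mathfrak d=\operatorname{span}\{C,C^2,\dots\}\subset\mathfrak h$, and let $D$ be the abelian group of nonsingular matrices in $I+\mathfrak d$. We will use the following fact:

$$\text{if a matrix subspace }\mathfrak m\text{ satisfies }[\mathfrak d,\mathfrak m]\subset\mathfrak m,\text{ then }D\text{ normalizes }\mathfrak m. \tag{3}$$

Indeed, normalization holds near $I$ by exponentiation, and it is a rational identity on $I+\mathfrak d$. In particular, $D$ normalizes $\mathfrak h$, $U(C)$ and $U(-C)$.

**Lemma 4.** *Assume (H1). For every $C\in\mathcal C$ there is $d\in D$ such that $U(C)d\subset T$.*

*Proof.* Write $\mathfrak u,\mathfrak q,U$ for $\mathfrak u(C),\mathfrak q(C),U(C)$. By (H1), $T$ contains every nonsingular $I+tC$, and hence $e^{tC}=\lim(I+tC/k)^k$ for all real $t$. So $T$ is invariant under

$$\alpha_t(g)=e^{tC}ge^{-tC}.$$

For $g\in U$ we have $\alpha_t(g)\to I$ as $t\to-\infty$. Put $\Sigma=T\cap DU$.

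*Step 1: there is a closed connected subgroup $U'\subset U$, normalized by $D$, such that $\Sigma$ lies in $DU'$ and has nonempty interior there.*

Apply Lemma 1 to all germs in $\Sigma$. It gives a Lie algebra $\mathfrak k\subset\mathfrak d\oplus\mathfrak u$. This algebra contains $(I+tC)^{-1}C$ for small $t$, so it contains $\mathfrak d$. Hence $\mathfrak k=\mathfrak d\oplus\mathfrak u'$ with $\mathfrak u'=\mathfrak k\cap\mathfrak u$. By (3), $D$ normalizes $U'=\exp\mathfrak u'$.

Let $dg\in\Sigma$ with $d\in D$ and $g\in U$. The curve $d\,\alpha_t(g)$ lies in $\Sigma$, so the left logarithmic derivative of $\alpha_t(g)$ lies in $\mathfrak u'$. Thus $\alpha_t(g)$ stays in the closed coset $gU'$. Letting $t\to-\infty$ gives $g\in U'$. So $\Sigma\subset DU'$, and a germ of maximal rank is a submersion into $DU'$.

*Step 2: $U'd\subset T$ for some $d\in D$.*

The interior $\Sigma^\circ$ of $\Sigma$ in $DU'$ is an ideal of $\Sigma$. Refine the lower central series of $\mathfrak u'$ to a chain
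$$\mathfrak u'=\mathfrak u_0\supset\mathfrak u_1\supset\dots\supset\mathfrak u_r=0$$
of $D$-invariant subspaces with irreducible quotients and $[\mathfrak u',\mathfrak u_j]\subset\mathfrak u_{j+1}$. We show by induction that $\Sigma^\circ$ meets $\exp(\mathfrak u_j)D$ for every $j$. Step 1 is the case $j=0$.

Suppose that $e^Xd\in\Sigma^\circ$ with $X\in\mathfrak u_j$. The abelian group $D$ has a common eigenvector in the complexification of $\mathfrak u_j/\mathfrak u_{j+1}$. Its character occurs in the conjugation action on $\mathfrak u$, so it has the form
$$\chi(p(C))=p(\lambda)/p(\mu),$$
where $\lambda,\mu$ are eigenvalues of $C$ with $\operatorname{Re}\lambda>\operatorname{Re}\mu$. If both are real, so is $\chi(d)$. By Lemma 3 there is a product $d'$ of nonsingular factors $I+tC$ with $\chi(dd')=-1$.

The $(-1)$-eigenspace of $dd'$ in $\mathfrak u_j/\mathfrak u_{j+1}$ is nonzero and $D$-invariant, so it is the whole quotient. Hence $X'=(dd')X(dd')^{-1}$ satisfies $X+X'\in\mathfrak u_{j+1}$. The Baker–Campbell–Hausdorff formula gives
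$$(e^Xd)\,d'\,(e^Xd)=e^Xe^{X'}dd'd\in\Sigma^\circ\cap\exp(\mathfrak u_{j+1})D.$$

For $j=r$ we obtain some $d\in\Sigma^\circ\cap D$. So $Od\subset T$ for a neighborhood $O$ of $I$ in $U'$. The sets $\alpha_t(O)$ cover $U'$, and $\alpha_t(d)=d$. Therefore $U'd=dU'\subset T$.

*Step 3: $U'=U$.*

Suppose not. Take $l$ from Lemma 2 and put $\Psi=A^{-l}\Phi_l$. This is a product of factors $I+C_j$, with $C_j\in\mathcal C_j$ depending linearly on the inputs. Near $\mathbf u=0$ it takes values in $T$, and it is an analytic map into the connected Lie group with Lie algebra $\mathfrak h$. We can therefore write
$$\Psi(\mathbf u)=g(\mathbf u)e^{Z(\mathbf u)},\qquad g(\mathbf u)\in U,\quad Z(\mathbf u)\in\mathfrak q,$$
with $g,Z$ analytic, $g(0)=I$ and $Z(0)=0$.

Since $\Psi$ is a submersion on a dense set, $g$ does not take all its values in $U'$. Restrict to a line $\mathbf u=\varepsilon\mathbf u_0$ on which the analytic curve $y(\varepsilon)=U'g(\varepsilon\mathbf u_0)$ in $U'\backslash U$ is nonconstant. By Step 2, the whole set $d\,y(\varepsilon)e^{Z(\varepsilon\mathbf u_0)}$ lies in $T$. Applying $\alpha_k$ gives

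$$d\,\alpha_k(y(\varepsilon))\exp\big(e^{k\operatorname{ad}C}Z(\varepsilon\mathbf u_0)\big)\subset T,\qquad k=0,1,2,\dots \tag{4}$$

The map $\alpha_1$ fixes the base point of $U'\backslash U$, and all eigenvalues of its differential there have modulus greater than one. In a chart centered at that point, with a suitable norm, there are $1<a\le b$ and a small $\delta>0$ such that
$$a|y|\le|\alpha_1(y)|\le b|y|\qquad(|y|\le\delta).$$
By analyticity, $|y(\varepsilon)|\ge\varepsilon^\nu$ for some $\nu$ and all small $\varepsilon>0$. So the first $k=k(\varepsilon)$ with $|\alpha_k(y(\varepsilon))|>\delta$ is $O(\log(1/\varepsilon))$. On $\mathfrak q$ the operators $e^{k\operatorname{ad}C}$ grow at most polynomially in $k$, while $Z(\varepsilon\mathbf u_0)=O(\varepsilon)$. Hence, for $k=k(\varepsilon)$, the last factor in (4) tends to $I$.

Along a subsequence, $\alpha_{k(\varepsilon)}(y(\varepsilon))$ converges to a coset $U'g_*$ whose norm lies in $[\delta,b\delta]$. Thus $g_*\notin U'$. Choosing convergent representatives in (4), we get $dg_*\in T\cap DU=\Sigma$. This contradicts Step 1. ∎

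**Theorem 5.** *Assume (H1) and (H2). System (1) is controllable if and only if*

$$\mathfrak h\xi=\mathbb R^n\quad\text{for every }\xi\ne0. \tag{5}$$

*Proof.* Necessity is part 2 of Lemma 2. For sufficiency take $C$ as in (H2), so that $s\ge2$. Let $0\ne y\in V_s$. Since $\mathfrak q(C)y\subset V_s$, condition (5) gives

$$\mathfrak u(C)y=V_1\oplus\dots\oplus V_{s-1}=:V'. \tag{6}$$

So the orbit $U(C)y\subset y+V'$ contains a neighborhood of $y$ in $y+V'$. Let $R$ act on each $V_j$ as the scalar $\rho_j-\rho_s$. It is a polynomial in $C$. The matrices $e^{tR}$, $t>0$, normalize $U(C)$, fix $y$ and expand $V'$. Hence $U(C)y=y+V'$. In the same way,
$$U(-C)x=x+V_2\oplus\dots\oplus V_s\qquad(0\ne x\in V_1).$$

Suppose that $\zeta$ has a nonzero component $\zeta_1\in V_1$ and $\eta$ has a nonzero component $\eta_s\in V_s$. Then $U(-C)$ moves $\zeta$ to $\zeta_1+\eta_s$, and $U(C)$ moves this point to $\eta$. Thus

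$$U(C)U(-C)\zeta\ \text{ is dense whenever }\zeta_1\ne0. \tag{7}$$

Lemma 4, applied to $C$ and $-C$, gives $d\in D$ with

$$U(C)U(-C)d\subset T. \tag{8}$$

Since $d$ is nonsingular and block diagonal, $T\zeta$ is dense whenever $\zeta_1\neq0$. Part 3 of Lemma 2 completes the proof. ∎

**Remark 6.** Closing the semigroup and rescaling by a one-parameter subgroup are ideas of Jurdjevic and Kupka [14]. Step 2 is in the spirit of the theory of semigroups in solvable groups [15]. The design of real-rooted polynomials in the input matrix comes from [11,13]. Here only one ratio $p(\lambda)/p(\mu)$ is prescribed at a time, which is why complex eigenvalues and long Jordan blocks cause no difficulty.

## III. Irreducibility Criteria and Near-controllability

A family of real matrices is *irreducible* if it has no common invariant subspace other than $0$ and $\mathbb R^n$. Let $\mathcal A$ be the unital associative algebra generated by all the $\mathcal C_j$. If it is irreducible, then by the theorems of Wedderburn and Frobenius it is $M_p(\mathbb D)$ acting on $\mathbb D^p$, with $\mathbb D=\mathbb R$, $\mathbb C$ or $\mathbb H$. Its center $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and

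$$\mathcal M:=\mathcal A\otimes_{\mathbb K}\mathbb C\cong M_N(\mathbb C),\qquad n\in\{N,2N\}.$$

**Definition 7.** A system with irreducible $\mathcal A$ is *quadratic* if $C^2\in\mathbb K+\mathbb KC$ for every $C\in\mathcal C$.

For example, a system is not quadratic if the eigenvalues of some $C\in\mathcal C$ have three different real parts.

**Theorem 8.** *Assume (H1) and (H2). The following conditions are necessary for controllability of (1):*

*(a) the family $\bigcup_j\mathcal C_j$ is irreducible;*

*(b) $\gcd\{j\ge1:[\mathcal C_0,\mathcal C_j]\ne0\}=1$.*

*If they hold and the system is not quadratic, then it is controllable.*

*Proof.* Necessity is proved in the Appendix. For sufficiency, note that (H2) gives a nontrivial idempotent in $\mathcal A$, so $p\ge2$. Then $[\mathcal A,\mathcal A]=\mathfrak{sl}_p(\mathbb D)$ has full rank at every nonzero vector. By Theorem 5, it suffices to prove $\mathfrak h\supset[\mathcal A,\mathcal A]$.

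Let $\mathfrak l$ be the complex span of $\mathfrak h$ and $I$ in $\mathcal M$. It is irreducible on $\mathbb C^N$. The property in (H2) holds on a nonempty open subset of $\mathcal C$, and $I,C,C^2$ are independent over $\mathbb K$ on a dense subset. Choose $C$ with both properties.

Every polynomial in $C$ lies in $\mathfrak l$. Among them are an idempotent $P\ne I$ and an element $E=PEP\notin\mathbb CP$. Indeed, if $C$ has at least three spectral projections $P_i$ in $\mathcal M$, take $P=P_1+P_2$ and $E=P_1$. Otherwise it has two, and one of them has a nonzero nilpotent part. Take $P$ to be that projection and $E$ that nilpotent part.

Lemma 16 in the Appendix now gives a factorization $\mathcal M=\mathcal R\otimes\mathcal R'$ with $P\in\mathcal R$ and $\mathfrak l\subset\mathcal R+\mathcal R'$. Write $X\in\mathcal C_j$ as $X'+X''$ accordingly. Since $X^2\in\mathfrak l$, we have $X'X''\in\mathcal R+\mathcal R'$, so $X'$ or $X''$ is scalar. A vector space is not a union of two proper subspaces, so each $\mathcal C_j$ lies in $\mathcal R$ or in $\mathcal R'$.

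We have $\mathcal C_0\subset\mathcal R$, because $P\in\mathcal R$ is a nonscalar polynomial in $C$. If $\mathcal C_i\subset\mathcal R$ and $[\mathcal C_i,\mathcal C_j]\ne0$, then $\mathcal C_j\subset\mathcal R$. By (b), every $\mathcal C_j$ lies in $\mathcal R$. So $\mathcal R=\mathcal M$, and Lemma 16 gives $\mathfrak l=\mathcal M$.

If $\mathbb K=\mathbb R$, this says $\mathfrak h+\mathbb RI=\mathcal A$, and we are done. Let $\mathbb K=\mathbb C$. Then $\mathfrak h'=[\mathfrak h,\mathfrak h]$ spans $\mathfrak{sl}_N(\mathbb C)$ over $\mathbb C$, and $\mathfrak h'\cap i\mathfrak h'$ is a complex ideal. So $\mathfrak h'$ is either $\mathfrak{sl}_N(\mathbb C)$, as required, or a real form of it.

In the latter case $\mathfrak h\subset\mathfrak h'+\mathbb CI$, since $\mathfrak h$ normalizes $\mathfrak h'$. The real forms are $\mathfrak{sl}_N(\mathbb R)$, $\mathfrak{sl}_{N/2}(\mathbb H)$ and the algebras $\mathfrak{su}(k,N-k)$.

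- The first two are fixed by a conjugate-linear automorphism $\sigma$ of $\mathcal M$. For nonscalar $X\in\mathcal C_j$ we have $\sigma(X)=X+cI$, and $\sigma(X^2)-X^2=2cX+c^2I$ is scalar. So $c=0$. These $X$ generate $\mathcal A=\mathcal M$ over $\mathbb R$, so $\sigma$ is the identity, which is absurd.
- In the unitary case, $C^*=-C+cI$ for the relevant adjoint, and $(C^2)^*+C^2=2C^2-2cC+c^2I$ is scalar. This contradicts the choice of $C$. ∎

For $A=I$, the quadratic systems come from Clifford algebras.

**Theorem 9.** *Let $A=I$.*

1. *If (H2) holds and $n$ is not a power of two, (1) is controllable if and only if $\{B_i\}$ is irreducible.*
2. *If (H2) holds and $n>16$, (1) is controllable if and only if $\{B_i\}$ is irreducible and the system is not quadratic.*
3. *If $n=3$, then, with or without (H2), (1) is controllable if and only if $\{B_i\}$ is irreducible and is not simultaneously similar to a family of skew-symmetric matrices.*

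*Proof.* Suppose that (H2) holds and $\{B_i\}$ is irreducible. The $B_i$ do not all commute, since otherwise $V_1$ would be invariant. So (b) holds. By Theorem 8, parts 1 and 2 follow once we show that a quadratic system has $n$ a power of two, and has $n\le16$ if it is controllable.

Let the system be quadratic, and let $\mathcal L$ be the complex span of $I$ and $\mathcal C$ in $\mathcal M$. The polynomial identity $I\wedge X\wedge X^2=0$ extends from $\mathcal C$ to $\mathcal L$. By completing squares, choose a basis $I,X_1,\dots,X_r$ of $\mathcal L$ with every $X_i^2$ scalar.

As in the proof of Frobenius' theorem, write $(X_i\pm X_j)^2=a_\pm(X_i\pm X_j)+b_\pm I$ for $i\neq j$. Adding the two equations gives $a_\pm=0$. Hence $XY+YX$ is a scalar-valued bilinear form on $\operatorname{span}\{X_i\}$. It is nondegenerate, because an element of its radical generates a nilpotent ideal of $\mathcal M$. We may therefore arrange that
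$$X_iX_j+X_jX_i=2\delta_{ij}I,\qquad C=aI+bX_1,\quad \operatorname{Re}b>0,$$
with $C$ as in (H2). Thus $\mathcal M$ is a simple quotient of the complex Clifford algebra on $r\ge2$ generators. So $N=2^{\lfloor r/2\rfloor}$, and $n$ is a power of two.

The spectral projections $(I\pm X_1)/2$ of $C$ are conjugate by $X_2$, so $\dim V_1=\dim V_2=n/2$. Also, $\mathfrak h$ lies in the Lie algebra spanned by $I$, the $X_i$ and the $X_iX_j$. Consequently
$$\mathfrak u(C)\subset\operatorname{span}_{\mathbb C}\{(I+X_1)X_j:2\le j\le r\}.$$

Suppose that the system is controllable, so that (6) holds. If $\mathbb K=\mathbb R$, then $n/2\le r-1\le2\log_2n$, which gives $n\le16$. If $\mathbb K=\mathbb C$, then $n=2N$ and we may assume $r\ge3$. Take $y\in V_2$ to be a complex eigenvector of $X_2X_3$. Then $X_2y$ and $X_3y$ are proportional over $\mathbb C$, so (6) gives $N/2\le r-2\le2\log_2N-1$. Hence $N\le8$ and $n\le16$.

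For part 3, the conditions are necessary because $|(I+C)x|\ge|x|$ for skew-symmetric $C$. Conversely, let $\mathfrak g$ be the Lie algebra generated by the $B_i$. An irreducible subalgebra of $\mathfrak{gl}_3(\mathbb R)$ is conjugate to $\mathfrak s$ or $\mathfrak s+\mathbb RI$, where $\mathfrak s$ is $\mathfrak{so}(2,1)$, $\mathfrak{so}(3)$ or $\mathfrak{sl}_3(\mathbb R)$.

If $\mathfrak s=\mathfrak{so}(2,1)$, the projection of $\mathcal C$ to $\mathfrak s$ has dimension at least two. It therefore contains a matrix with eigenvalues $0,\pm1$, and part 1 applies. The case $\mathfrak g=\mathfrak{so}(3)$ is excluded by hypothesis. In the remaining cases, the group generated by the $e^{tB_i}$ is transitive on $\mathbb R^3_*$. It lies in $T$, and $\mathfrak g\subset\mathfrak h$, so Lemma 2 gives controllability. ∎

**Remark 10.** Exceptions occur in every dimension $2^k\ge32$. The standard generators of the real Clifford algebra $Cl_{k,k}\cong M_{2^k}(\mathbb R)$ give an irreducible quadratic system that satisfies (H2). The bound $16$ is also sharp. For nine anticommuting symmetric involutions of $\mathbb R^{16}$ we have $\mathfrak h\supset\mathbb RI+\mathfrak{spin}(9)$, and (5) holds because $\mathrm{Spin}(9)$ is transitive on the unit sphere.

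**Algorithm 11.** *Steps for deciding controllability under (H1) and (H2):*

1. Test (a) using $0\le j<n^2$, and test (b) using $1\le j\le2n^2$. If either fails, the system is uncontrollable.
2. Compute $\mathbb K$. If the system is not quadratic, it is controllable.
3. Otherwise test (5), for instance by the procedure of [2].

These ranges of $j$ suffice. The sequence $A^{-j}C'A^j$ satisfies a linear recurrence of order $n^2$. Hence, for any root of unity $\omega$, the sequence $(1-\omega^j)[C,A^{-j}C'A^j]$ satisfies one of order $2n^2$.

Reducible systems are uncontrollable, but they may be nearly controllable. In a suitable basis, any family $\{B_i\}$ is block upper triangular with irreducible diagonal blocks. The next theorem extends the distinct-eigenvalue criterion of [11] from eigenvalues to such blocks, with arbitrary coupling between them.

**Theorem 12.** *Let $A=I$, and assume that*

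*(i) for some $C\in\mathcal C$, no two diagonal blocks share an eigenvalue;*

*(ii) each diagonal subsystem of dimension greater than one satisfies (H2) and is controllable.*

*Then (1) is nearly controllable if and only if $\operatorname{rank}[B_1\ \cdots\ B_m]=n$. In that case $\Omega$ has full measure and the system is controllable on $\Omega$.*

By Theorem 9, the controllability required in (ii) follows from (H2) for each block whose size is not a power of two.

*Proof.* If $c^TB_i=0$ for all $i$ and some $c\ne0$, then $c^Tx(k)$ is constant. So the rank condition is necessary.

Assume the rank condition. We prove by induction on the number of blocks that $\Omega\ne\varnothing$ and that $T\zeta$ is dense for generic $\zeta$, meaning all $\zeta$ outside a proper algebraic set. Lemma 2 then finishes the proof. By the Jordan–Hölder theorem, all hypotheses pass to quotients by invariant subspaces.

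Suppose first that every minimal invariant subspace is a line with an invariant complement. Then the $B_i$ are simultaneously diagonalizable, and a generic $C\in\mathcal C$ has distinct nonzero real eigenvalues. Its cyclic vectors lie in $\Omega$, and the theorem of [13] quoted in Section I applies.

Otherwise, let $W$ be a minimal invariant subspace that is not a complemented line. We will find $d\in T$ and a set $L$ with $Ld\subset T$ such that, for generic $\zeta$,

$$L\zeta\text{ is a dense subset of }\zeta+W,\qquad \mathfrak h\zeta\supset W. \tag{9}$$

This suffices. For generic $\zeta$ the closure of $T\zeta$ then contains $Sd\zeta+W$, which is dense by the induction hypothesis on $\mathbb R^n/W$. That hypothesis also gives $\mathfrak h\zeta+W=\mathbb R^n$.

Choose $C$ as in (i). Such $C$ are dense in $\mathcal C$, so if $\dim W>1$ we may also require that $C_W=C|_W$ has the property in (H2). The spectral projection $P$ of $C$ onto $W$ is a polynomial in $C$, so $P$ and $PC$ lie in $\mathfrak h+\mathbb RI$. We use the splitting $W\oplus\ker P$.

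*Case $\dim W>1$.* For $X\in\mathfrak h$, the block diagonal part $X-[P,X]$ lies in $\mathfrak h$. Bracketing with $PC$ shows that $[C_W,X|_W]\oplus0\in\mathfrak h$. Since $\operatorname{ad}C_W$ is invertible on the algebras $\mathfrak u(\pm C_W)$ of the subsystem on $W$, we get
$$\mathfrak u(\pm C_W)\oplus0\subset\mathfrak u(\pm C).$$
Take $L=U(C_W)U(-C_W)\oplus I$, and take $d$ from (8). The first part of (9) is (7) for the subsystem. By (6) for $\pm C_W$ and semicontinuity of rank, $\mathfrak u(C_W)w+\mathfrak u(-C_W)w=W$ for generic $w\in W$. This gives the second part.

*Case $\dim W=1$.* The space
$$\mathfrak i=\{X\in\mathfrak h:X\mathbb R^n\subset W,\ XW=0\}$$
contains the matrices $[P,B_i]$. They are not all zero, because $\ker P$ is not invariant. Thus $\mathfrak i$ is a nonzero subspace of $\operatorname{Hom}(\mathbb R^n/W,W)$ invariant under $\operatorname{ad}\mathcal C$. It has a composition factor $\operatorname{Hom}(W',W)$, where $W'$ is another diagonal block.

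On that factor, the eigenvalues of $\operatorname{ad}C'$ are the differences between the eigenvalue of $C'$ on $W$ and its eigenvalues on $W'$. By (i) and (ii), one of them has positive real part for some $C'\in\mathcal C$. So there is $0\ne X\in\mathfrak i\cap\mathfrak u(C')$. Take $L=I+\mathbb RX$, and take $d$ from Lemma 4 for $C'$. Then (9) holds whenever $X\zeta\ne0$. ∎

## IV. Examples

**Example 13.** Let $m=1$ and $n\ge3$. Define $A$ and $B_1=AC$ by
$$Ae_j=e_{n+1-j},\qquad Ce_1=2e_1,\qquad Ce_j=e_{j-1}\quad(j\ge2).$$
Since $A^2=I$, the matrix in (2) has rank at most two, so the test of [4] fails.

The minimal polynomial of $C$ is $z^{n-1}(z-2)$, and $C^{n-1}e_j=2^{n-j}e_1$. A nonzero subspace invariant under $C$ and $ACA$ contains an eigenvector of $ACA$, that is, $e_n$ or $2e_{n-1}-e_n$. Applying $C^{n-1}$ shows that it contains $e_1$, and applying $ACA$ repeatedly shows that it is $\mathbb R^n$. So (a) holds. It follows that $[C,ACA]\ne0$, which gives (b).

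Since $C^{n-1}$ has rank one, $\mathbb K=\mathbb R$, and the system is not quadratic. It is controllable by Theorem 8, although $C$ has a Jordan block of size $n-1$.

**Example 14.** Let $A=I$, and let $B_1=z_1\partial/\partial z_2$ and $B_2=z_2\partial/\partial z_1$ act on real binary forms of degree $n-1$, with $n\ge3$. They generate an irreducible copy of $\mathfrak{sl}_2(\mathbb R)$, so the continuous-time system has reachable sets of dimension at most three. The matrix $B_1+B_2$ has eigenvalues $n-1,n-3,\dots,1-n$. By Theorem 8, the Euler discretization (1) is controllable for every such $n$.

Now use the cases $n=3$ and $n=6$ as diagonal blocks, with arbitrary upper right blocks. The resulting nine-dimensional system is uncontrollable, and it is nearly controllable by Theorem 12.

**Example 15.** Assumption (H2) cannot be dropped from Theorem 5, Theorem 8 or part 1 of Theorem 9. On real symmetric $3\times3$ matrices, consider

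$$X(k+1)=X(k)+FX(k)+X(k)F^T,\qquad F=\begin{bmatrix}0&u_1(k)&0\\u_2(k)&0&u_1(k)\\0&-u_2(k)&0\end{bmatrix}.$$

This well-known pencil $F$ is nilpotent for all inputs [16] and generates $\mathfrak{sl}_3(\mathbb R)$. So the system has $A=I$ and $n=6$, is irreducible, and violates (H2).

As an $\mathfrak{sl}_3$-module, $\mathfrak{sl}_6$ is the sum of $\mathfrak{sl}_3$ and an irreducible module of dimension $27$. The rank-one nilpotent matrix $B_1^4\in\mathfrak h$ is not in the first summand. Hence $\mathfrak h\supset\mathfrak{sl}_6(\mathbb R)$, so (5) holds, and the system is not quadratic. However,
$$X(k)=\int_0^\infty e^{-t}\,e^{-tF}X(k+1)\,e^{-tF^T}\,dt.$$
A positive definite state can therefore be reached only from a positive definite state, and the system is not even nearly controllable.

## V. Conclusions

Under (H1) and (H2), controllability of a discrete-time bilinear system is equivalent to a Lie algebra rank condition. For non-quadratic systems this condition amounts to irreducibility and a greatest common divisor test. For $A=I$, the quadratic systems arise from Clifford algebras and occur only in dimensions that are powers of two. The same method decides near-controllability for the block triangular systems of Theorem 12.

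Drifts that violate (H1) are not covered, and systems that violate (H2) are classified here only for $A=I$ and $n=3$. Example 15 shows that a full classification must account for invariant cones. The proofs give no bound on the number of steps.

## VI. Appendix

**Lemma 16.** *Let $\mathfrak l\subset\mathcal M=M_N(\mathbb C)$ be an irreducible complex Lie algebra that contains $I$, an idempotent $P\ne I$, and an element $E=PEP\notin\mathbb CP$. There is a simple unital subalgebra $\mathcal R\ni P$, with commutant $\mathcal R'$, such that $\mathcal M=\mathcal R\otimes\mathcal R'$ and $\mathfrak l\subset\mathcal R+\mathcal R'$, and such that $\mathcal R=\mathcal M$ implies $\mathfrak l=\mathcal M$.*

*Proof.* We first note that a unital matrix algebra normalized by an irreducible Lie algebra is simple. Derivations preserve its radical, so the range of the radical is a proper invariant subspace and is zero. Derivations annihilate central idempotents, so these are trivial as well.

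Let $\mathfrak l_+,\mathfrak l_0,\mathfrak l_-$ be the eigenspaces of $\operatorname{ad}P$ in $\mathfrak l$ for the eigenvalues $1,0,-1$. Let $\mathcal R$ be the unital algebra generated by $P$ and $\mathfrak l_\pm$. It is normalized by $\mathfrak l$, so it is simple and $\mathcal M=\mathcal R\otimes\mathcal R'$. Its derivations are inner, which gives $\mathfrak l\subset\mathcal R+\mathcal R'$.

Suppose that $\mathcal R=\mathcal M$, and put $W_1=\operatorname{range}P$ and $W_0=\ker P$. Below, $x\in\mathfrak l_+$ and $y\in\mathfrak l_-$. The algebra $P\mathcal MP=\operatorname{End}W_1$ is generated by $P$ and the products $xy=P[x,y]P$. In particular, $\mathfrak l_0$ is irreducible on $W_1$. Define
$$\mathcal Q=\{a\in P\mathcal MP:\ a\mathfrak l_+\subset\mathfrak l_+,\ \mathfrak l_-a\subset\mathfrak l_-\}.$$
This algebra contains $P$. It also contains $E$, since $Ex=[E,x]$ and $yE=[y,E]$. For $z\in\mathfrak l_0$, the identities
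$$[z,a]x=[z,ax]-a[z,x],\qquad y[z,a]=[z,ya]-[z,y]a$$
show that $\mathfrak l_0$ normalizes $\mathcal Q$. So $\mathcal Q$ is simple, and it is noncommutative because $\mathcal Q\ne\mathbb CP$.

Taking $z=[x,y]$ gives $[a,xy]\in\mathcal Q$ for $a\in\mathcal Q$. Hence, for $a,b\in\mathcal Q$,
$$[a,b]xy=[a,(bx)y]-b[a,xy]\in\mathcal Q.$$
Replacing $x$ by $c'x$, we get $c[a,b]c'xy\in\mathcal Q$ for all $c,c'\in\mathcal Q$. By simplicity, $P$ is a sum of terms $c[a,b]c'$. So $xy\in\mathcal Q$, and therefore $\mathcal Q=\operatorname{End}W_1$.

It follows that $\mathfrak l_+$ consists of all maps $W_0\to W_1$ that vanish on some subspace $K\subset W_0$. Likewise, $\mathfrak l_-$ consists of all maps $W_1\to W_0$ with range in some $K'\subset W_0$. Both $K$ and $W_1\oplus K'$ are $\mathcal R$-invariant, so $K=0$ and $K'=W_0$. The two full off-diagonal blocks generate $\mathfrak{sl}_N(\mathbb C)$, and thus $\mathfrak l=\mathcal M$. ∎

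*Proof of Lemma 1.* Write $\bar g$ for the value of a germ $g$. The product rule gives

$$\tau(fg)=\bar g^{-1}\tau(f)\bar g+\tau(g). \tag{10}$$

Put $\mathfrak k=\tau(f)$. Maximality, applied to $ff$, shows that $\bar f$ normalizes $\mathfrak k$. Applied to $gf$, it then gives $\tau(g)\subset\mathfrak k$ for every $g$. In particular $\tau(fg)\subset\mathfrak k$, so every value $\bar g$ normalizes $\mathfrak k$. Thus $f(v)^{-1}f(w)$ normalizes $\mathfrak k$ for $w$ near $v$. Differentiating in $w$ gives $[\mathfrak k,\mathfrak k]\subset\mathfrak k$. ∎

*Proof of Lemma 2.* Apply Lemma 1 to the germs of the maps $\Phi_l$ at their nonsingular values, and let $\mathfrak k$ be the resulting Lie algebra. At the value $A(I+C)$ we have $\tau(\Phi_1)=(I+C)^{-1}\mathcal C$. Expanding $(I+tC)^{-1}C'$ in $t$ gives $C^kC'\in\mathfrak k$. Since $A$ normalizes $\mathfrak k$, we get $\mathfrak h\subset\mathfrak k$.

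Conversely, $\tau(\Phi_1)\subset\mathfrak h$ by the Cayley–Hamilton theorem, and $S$ normalizes $\mathfrak h$ by (3). So (10) gives $\tau(\Phi_l)\subset\mathfrak h$ for all $l$, and $\mathfrak k=\mathfrak h$. A polynomial map has its maximal rank on a dense set, which proves part 1.

Where $\Phi_l$ is nonsingular, the differential of $\mathbf u\mapsto\Phi_l(\mathbf u)\xi$ has range in $\Phi_l\mathfrak h\xi$. If $\xi\notin\Omega$, its rank is thus less than $n$ on a dense set, and hence everywhere. Sard's theorem proves part 2.

For part 3, let $\xi,\eta\in\Omega$ and choose a point where $\tau(\Phi_l)=\mathfrak h$. The differentials of $\Phi_l\xi$ and $\Phi_l^{-1}\eta$ there have ranges $\Phi_l\mathfrak h\xi=\mathbb R^n$ and $\Phi_l^{-1}\mathfrak h\eta=\mathbb R^n$. So $S\xi$ and $S^{-1}\eta$ have nonempty interiors. Choose $\zeta\in S\xi$ with $T\zeta$ dense. Then $S\zeta$ is dense and meets $S^{-1}\eta$, so $\eta\in S\xi$. ∎

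*Proof of Necessity of Theorem 8.* Controllability implies (5). Since $\mathfrak h\subset\mathcal A$, this gives (a).

Suppose that (b) fails. Then some $r\ge2$ divides every $j\geq1$ with $[\mathcal C_0,\mathcal C_j]\ne0$. Let $\mathcal A_0$ be the unital algebra generated by the $\mathcal C_j$ with $r\mid j$, and let $\mathcal A_1$ be the unital algebra generated by the others. These algebras commute, and $\mathfrak h\subset\mathcal A_0+\mathcal A_1$.

If $a_i\in\mathcal A_i$ and $a_0a_1=0$, then $a_0\mathcal Aa_1=0$. Since $\mathcal A$ is simple, $a_0=0$ or $a_1=0$. By (H2), each $\mathcal A_i$ contains an idempotent $P_i\ne0,I$. Hence $P_0P_1\ne0$ and $Q=(I-P_0)(I-P_1)\ne0$. Take $\xi\ne0$ in the range of $P_0P_1$. Then $Q\mathcal A_0\xi=Q\mathcal A_1\xi=0$, so $\mathfrak h\xi\subset\ker Q$. This contradicts (5). ∎
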